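# When Is the Unimodal Reduction Lossless? A Two-Thirds Law for Factorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trinh, Kaufmann, Vernade and Combes solved Bernoulli rank-one bandits by discarding everything about the model except unimodality, at no asymptotic cost. We ask which other models have this property. We allow any number of factors, and let the mean reward be an increasing function $g$ of the sum of their effects. We prove that the reduction to unimodal bandits is lossless on all instances if and only if $g'^3/V(g)^2$ is nondecreasing, where $V$ is the variance function of the rewards. This law holds exactly for the exponential families in which $V^{1/3}$ is concave. It implies that Unimodal Thompson Sampling is asymptotically optimal in the logistic and probit models whenever the best click rate is at most $1/2$, and that this threshold is sharp. Above the threshold, we compute the exact worst-case loss in the logistic model.

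## 1 Introduction

We study *main-effects bandits*, in which an arm is a combination of attributes. An advertisement, for example, is assembled from a headline, a picture and a button. The rank-one model of Katariya et al. (2017a,b) assumes that the attributes multiply the click rate. Practitioners often assume instead that they add on the logit or probit scale (Scott, 2010; Hill et al., 2017).

Formally, there are $d\ge2$ factors, and factor $f$ has $K_f\ge 2$ levels. The set of arms is $\mathcal X=[K_1]\times\dots\times[K_d]$. Rewards come from a known one-parameter natural exponential family, indexed by its mean in an open interval $I$. If $V$ is its variance function, the relative entropy is
$$\mathrm{kl}(m,m')=\int_m^{m'}\frac{z-m}{V(z)}\,dz .$$
The main example is the Bernoulli family, with $I=(0,1)$ and $V(z)=z(1-z)$.

An *instance* is a table $\mu\in I^{\mathcal X}$ with a unique best arm $x^\star$, of mean $\mu_\star$. A *response function*, or inverse link, is a $C^2$ map $g:\mathcal D\to I$ on an open interval, with $g'>0$. The model $\mathcal M_g$ consists of the instances
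$$\mu_x=g\big(\alpha_1(x_1)+\dots+\alpha_d(x_d)\big),$$
where the effects $\alpha_f(i)$ are unknown and all the sums lie in $\mathcal D$. Positive rank-one matrices correspond to $d=2$ and $g=\exp$.

Let $\Delta_x=\mu_\star-\mu_x$, and let $N_x(T)$ count the pulls of $x$ in $T$ rounds. The regret is $R_\mu(T)=\sum_x\Delta_x\mathbb E_\mu[N_x(T)]$. An algorithm is *uniformly efficient* on a class $\mathcal M$ if $R_\mu(T)=o(T^a)$ for all $\mu\in\mathcal M$ and $a>0$. We write $C_{\mathcal M}(\mu)$ for the infimum of $\limsup_T R_\mu(T)/\ln T$ over such algorithms, and $C_g$ for $C_{\mathcal M_g}$.

Two arms are *neighbors* if they differ in exactly one factor. An instance is *unimodal* if every suboptimal arm has a better neighbor. With $\mathcal N$ the set of neighbors of $x^\star$, define
$$U(\mu)=\sum_{y\in\mathcal N}c_y,\qquad c_y=\frac{\Delta_y}{\mathrm{kl}(\mu_y,\mu_\star)} .$$
Our starting point is a known result on Unimodal Thompson Sampling (UTS), the algorithm of Paladino et al. (2017).

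**Proposition 1** (Combes and Proutiere, 2014; Trinh et al., 2020). *For Bernoulli rewards, every algorithm that is uniformly efficient on the unimodal instances has $\liminf_T R_\mu(T)/\ln T\ge U(\mu)$ on each of them. UTS, with any leader exploration parameter $\gamma\ge2$, has $R_\mu(T)/\ln T\to U(\mu)$.*

Trinh et al. observed that, for a rank-one matrix, $U(\mu)$ is also the lower bound of Katariya et al. (2017a). Thus $C_{\exp}=U$, and it is optimal to explore by changing one factor at a time. This is surprising, since an arm that changes several factors gives evidence on all of them at once.

We call the unimodal reduction *lossless* at $\mu\in\mathcal M_g$ if $C_g(\mu)=U(\mu)$. For which models is it lossless, and how much can it lose otherwise?

**Contributions.** Our main result, Theorem 5, answers the first question in terms of the transformation
$$\varphi(m)=\int^m V(z)^{-2/3}\,dz .$$
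For Bernoulli, Gaussian, Poisson, gamma and negative binomial rewards, the reduction is lossless on all instances exactly when $\varphi\circ g$ is convex. The rank-one theorem is a special case. We also obtain the optimal regret constant in closed form for logistic and probit models with $\mu_\star\le1/2$. UTS attains it without knowing the link.

For a single instance, Theorem 3 gives a finite list of inequalities that is necessary and sufficient for losslessness. Theorem 8 determines the worst ratio $U/C_g$. In the logistic model this ratio is an explicit function of $\mu_\star$, which grows like $\ln\frac1{1-\mu_\star}$.

**Outline.** Section 2 establishes the criterion for a single instance. Section 3 proves the two-thirds law and computes the worst ratio. Section 4 discusses earlier work, and Section 5 treats the usual links.

## 2 Main-Effects Bandits as Unimodal Bandits

For $x\ne x^\star$, let $S(x)=\{f:x_f\neq x^\star_f\}$ be the set of factors that $x$ *lowers*. For $f\in S(x)$ we define two arms:

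- $x^{+f}$ is obtained from $x$ by restoring factor $f$ to its best level $x^\star_f$.
- $x^{(f)}\in\mathcal N$ is obtained from $x^\star$ by lowering factor $f$ to $x_f$.

### 2.1 Main-effects bandits are unimodal

Call an instance *ordered* if, for any two levels of a factor, the sign of the difference in means does not depend on the other factors. The class $\mathcal O$ of ordered instances contains every $\mathcal M_g$.

**Proposition 2.** *Every ordered instance is unimodal. More precisely, $\mu_x<\mu_{x^{+f}}$ for all $x\ne x^\star$ and $f\in S(x)$.*

**Proof.** The best arm is unique, so $\mu_{x^{(f)}}<\mu_\star$. Level $x_f$ is thus worse than $x_f^\star$ in one context, hence in all contexts. ∎

### 2.2 A criterion for losslessness

The number $c_y$ is the regret that UTS pays per unit of evidence against the level lowered in $y$. We value the evidence supplied by an arbitrary arm at these prices, and divide by its cost:
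$$\Gamma_x=\frac1{\Delta_x}\sum_{f\in S(x)}c_{x^{(f)}}\,\mathrm{kl}(\mu_x,\mu_{x^{+f}}),\qquad \Gamma(\mu)=\max_{x\ne x^\star}\Gamma_x .$$
Every $y\in\mathcal N$ has $\Gamma_y=1$, so $\Gamma(\mu)\ge1$.

**Theorem 3.**

*(a) Let $\mathcal M$ be $\mathcal M_g$ or $\mathcal O$. Every algorithm that is uniformly efficient on $\mathcal M$ satisfies $\liminf_T R_\mu(T)/\ln T\ge U(\mu)/\Gamma(\mu)$ for all $\mu\in\mathcal M$.*

*(b) There is a single algorithm with $\limsup_T R_\mu(T)/\ln T\le U(\mu)$ for all $\mu\in\mathcal M_g$, with strict inequality whenever $\Gamma(\mu)>1$.*

*In particular, the reduction is lossless at $\mu$ if and only if $\Gamma(\mu)=1$.*

For upper bounds we use the following lemma, a version of a standard construction that we prove in Appendix B. An allocation $\eta\in[0,\infty)^{\mathcal X}$ is *feasible* for $\mu$ in $\mathcal M$ if its *information* $\sum_x\eta_x\mathrm{kl}(\mu_x,\lambda_x)$ is at least $1$ for every $\lambda\in\mathcal M$ whose best arm is not $x^\star$. Its *cost* is $\langle\eta,\Delta\rangle=\sum_x\eta_x\Delta_x$.

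**Lemma 4.** *For any class $\mathcal M$ of instances, there is an algorithm such that $\limsup_T R_\mu(T)/\ln T\le\langle\eta,\Delta\rangle$ for every $\mu\in\mathcal M$ and every $\eta$ feasible for $\mu$.*

### 2.3 Proof of Theorem 3

**Lower bound.** Let $y\in\mathcal N$ lower factor $f$ to level $i$. In $\mathcal M_g$, define $\lambda$ by replacing $\alpha_f(i)$ with $\alpha_f(x_f^\star)+\varepsilon$. In $\mathcal O$, define $\lambda$ by replacing $\mu_x$ with $\mu_{x^{+f}}+\varepsilon$ whenever $x_f=i$.

For small $\varepsilon>0$, the table $\lambda$ belongs to the class, has best arm $y$, and agrees with $\mu$ on the arms with $x_f\neq i$. On the remaining arms, $\mathrm{kl}(\mu_x,\lambda_x)/\mathrm{kl}(\mu_x,\mu_{x^{+f}})\to1$ as $\varepsilon\to0$. The change-of-measure bound (Lemma 10) therefore gives
$$\liminf_{T\to\infty}\frac1{\ln T}\sum_{x:\,x_f=i}\mathbb E_\mu[N_x(T)]\,\mathrm{kl}(\mu_x,\mu_{x^{+f}})\ge1 .$$
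Multiply by $c_y$ and sum over $y\in\mathcal N$. The coefficient of $\mathbb E_\mu[N_x(T)]$ becomes $\Gamma_x\Delta_x\le\Gamma(\mu)\Delta_x$, which proves (a).

**Upper bound.** We use the algorithm of Lemma 4. Put weight $\varepsilon^{-3}$ on $x^\star$ and weight $1/\mathrm{kl}(\mu_y,\mu_\star)$ on each $y\in\mathcal N$. The cost is $U(\mu)$.

Let $\lambda\in\mathcal O$ have a different best arm, and suppose that the information is less than $1$. All estimates below are uniform in $\lambda$. The weight on $x^\star$ forces $\lambda_{x^\star}=\mu_\star+O(\varepsilon^{3/2})$. By Proposition 2, some $y\in\mathcal N$ has $\lambda_y>\lambda_{x^\star}$. Hence
$$\lambda_y\ge\mu_\star-O(\varepsilon^{3/2}),\qquad \mathrm{kl}(\mu_y,\lambda_y)\ge\big(1-O(\varepsilon^{3/2})\big)\mathrm{kl}(\mu_y,\mu_\star).\tag{1}$$
After multiplication by $1+O(\varepsilon^{3/2})$, the allocation is feasible in $\mathcal O$, and so in $\mathcal M_g$. Letting $\varepsilon\to0$ gives the first claim of (b), and also $C_{\mathcal O}\le U$.

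**Strict improvement.** Suppose that $\Gamma_x>1$, so that $x\notin\mathcal N$. Fix $\beta\in(1/\Gamma_x,1)$ and let $k_f=\mathrm{kl}(\mu_x,\mu_{x^{+f}})$. Modify the allocation by putting weight $\varepsilon$ on $x$ and multiplying the weight of each $x^{(f)}$ by $1-\beta\varepsilon k_f$. The cost becomes
$$U(\mu)-\varepsilon(\beta\Gamma_x-1)\Delta_x .\tag{2}$$

Again take $\lambda\in\mathcal M_g$ with a different best arm and information less than $1$, and take $y$ as in (1). If $y$ is none of the $x^{(f)}$, the information is at least $1-O(\varepsilon^{3/2})$.

Suppose instead that $y=x^{(f)}$. This arm contributes at least $1-\beta\varepsilon k_f-O(\varepsilon^{3/2})$. Since the total is less than $1$, we get $\lambda_y=\mu_\star+o(1)$, and $\lambda_{y'}=\mu_{y'}+o(1)$ for all other $y'\in\mathcal N$. Additivity now gives
$$g^{-1}(\lambda_x)=g^{-1}(\lambda_{x^\star})+\sum_{h\in S(x)}\big[g^{-1}(\lambda_{x^{(h)}})-g^{-1}(\lambda_{x^\star})\big]=g^{-1}(\mu_{x^{+f}})+o(1).$$
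Thus $x$ contributes $\varepsilon k_f-o(\varepsilon)$. As $\beta<1$, the total exceeds $1$ for small $\varepsilon$, a contradiction.

The modified allocation is therefore feasible after multiplication by $1+O(\varepsilon^{3/2})$. By (2), its cost is then below $U(\mu)$ for small $\varepsilon$. ∎

## 3 Analysis of the Unimodal Reduction

In this section we show that the inequalities $\Gamma_x\le1$, over all effect sizes and all numbers of factors, reduce to one local condition on $g$. We then measure the loss when that condition fails.

### 3.1 The two-thirds law

Define
$$w(\theta)=\frac{g'(\theta)^3}{V(g(\theta))^2},\qquad\text{so that}\qquad(\varphi\circ g)'=w^{1/3}.$$

**Theorem 5.** *Assume that $V^{1/3}$ is concave. Let $J\subseteq g(\mathcal D)$ be an interval with nonempty interior. The following are equivalent.*

1. *For any number of factors and levels, the reduction is lossless at every $\mu\in\mathcal M_g$ with all means in $J$.*
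2. *It is lossless at every $2\times2$ instance of $\mathcal M_g$ with all means in $J$.*
3. *The function $w$ is nondecreasing on $g^{-1}(J)$, that is, $\varphi\circ g$ is convex there.*

*If $V^{1/3}$ is not concave, then for $g=\varphi^{-1}$ and $J=I$, statement 3 holds and statement 2 fails.*

Concavity of $V^{1/3}$ means $3VV''\le2V'^2$. It holds when $V(z)$ is proportional to $z(1-z)$, $1$, $z$, $z^2$ or $z+z^2/r$, which are the five families named in the introduction. Section 5 computes $w$ for the usual links and obtains the following consequence.

**Corollary 6.** *Consider Bernoulli rewards with a logistic or probit response, and any number of factors. UTS is asymptotically optimal at every instance with $\mu_\star\le1/2$, even among algorithms that know the link. For every $\mu_\star>1/2$, it is suboptimal at some $2\times2$ instance with best mean $\mu_\star$.*

### 3.2 Proof of Theorem 5

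We measure the distance to the best mean on the scale $\varphi$. For $t\ge0$, as long as these quantities are defined, let
$$m(t)=\varphi^{-1}\big(\varphi(\mu_\star)-t\big),\qquad b(t)=\mu_\star-m(t).$$
For $0<a\le t$, let
$$E(t,a)=\frac{\mathrm{kl}\big(m(t),m(t-a)\big)}{b(t)} .$$
This is the evidence per unit of regret that an arm at distance $t$ supplies about a step of size $a$. The next lemma is the core of the proof.

**Lemma 7.** *If $V^{1/3}$ is concave and $0<a\le\bar a\le t$, then $E(t,a)\le\frac at\,E(\bar a,\bar a)$.*

**Proof.** Let $\rho(t)=V(m(t))^{-1/3}$. Then
$$m'=-\rho^{-2},\qquad \rho'(t)=(V^{1/3})'(m(t)).$$
Since $m$ decreases and $V^{1/3}$ is concave, $\rho$ is convex. On $[0,t]$, consider the nonnegative functions
$$F_t(u)=\rho(u)\big(m(u)-m(t)\big),\qquad G(u)=\rho(u)\,b(u).$$
The exponent $2/3$ produces the cancellation $2\rho'm'+\rho m''=0$. Consequently $F_t''=\rho''\cdot(m-m(t))$ and $G''=\rho''b$, so both functions are convex.

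We have $G(0)=0$, $F_t(t)=0$ and $F_t'(t)=-1/\rho(t)$. Comparison with chords and with the tangent at $t$ gives
$$G(u)\le\frac ut\,\rho(t)b(t),\qquad F_t(t-a)\ge\frac a{\rho(t)},\qquad\int_{t-a}^tF_t\le\frac a2F_t(t-a).\tag{3}$$

The substitution $z=m(u)$ in the integral defining $\mathrm{kl}$ yields
$$E(t,a)=\frac1{b(t)}\int_{t-a}^tF_t(u)\,du=\int_{t-a}^t\Big(\rho(u)-\frac{G(u)}{b(t)}\Big)du .$$
Differentiate in $t$, using $b'=\rho^{-2}$, and apply the three inequalities of (3) in turn:
$$
\begin{aligned}
b(t)\,\partial_tE(t,a)&=-F_t(t-a)+\frac1{\rho(t)^2b(t)}\int_{t-a}^tG(u)\,du\\
&\le-F_t(t-a)+\frac a{\rho(t)}\Big(1-\frac a{2t}\Big)\\
&\le-\frac a{2t}F_t(t-a)\;\le\;-\frac{b(t)E(t,a)}t .
\end{aligned}\tag{4}
$$
Thus $tE(t,a)$ is nonincreasing in $t\ge a$, and $tE(t,a)\le\bar aE(\bar a,a)$.

Finally, $F_{\bar a}$ is convex, nonnegative and zero at $\bar a$, so it is nonincreasing on $[0,\bar a]$. Hence $E(\bar a,a)\le(a/\bar a)E(\bar a,\bar a)$, which completes the proof. ∎

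**3 implies 1.** Fix $x\ne x^\star$ and write $S=S(x)$. For $B\subseteq S$, let $x_B$ agree with $x$ on $B$ and with $x^\star$ elsewhere, and set
$$t(B)=\varphi(\mu_\star)-\varphi(\mu_{x_B}).$$
By Proposition 2, this set function is strictly increasing.

Let $\theta=g^{-1}(\mu_\star)$, and call $s_f=\alpha_f(x_f^\star)-\alpha_f(x_f)>0$ the *deficit* of factor $f$. Then $t(B)=\tau(\sum_{f\in B}s_f)$, where $\tau(u)=\varphi(g(\theta))-\varphi(g(\theta-u))$. By statement 3, $\tau$ is concave on the relevant range, so $t$ is submodular.

Put $a_f=t(S)-t(S\setminus\{f\})$ and $\bar a_f=t(\{f\})$. Submodularity and monotonicity give $0<a_f\le\bar a_f\le t(S)$. Adding the elements of $S$ one at a time also gives $\sum_fa_f\le t(S)$. By Lemma 7,
$$\Gamma_x=\sum_{f\in S}\frac{E(t(S),a_f)}{E(\bar a_f,\bar a_f)}\le\sum_{f\in S}\frac{a_f}{t(S)}\le1 .$$
Theorem 3 now gives statement 1, which contains statement 2.

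**2 implies 3.** With $\theta=g^{-1}(\mu_\star)$, define
$$p(u)=g'(\theta-u),\qquad q(u)=\frac{p(u)}{V(g(\theta-u))},\qquad\Delta(s)=\int_0^sp,$$
$$k(s,a)=\mathrm{kl}\big(g(\theta-s),g(\theta-s+a)\big)=\iint_{s-a<v<u<s}p(u)\,q(v)\,du\,dv .$$
An arm with deficits $s_f$ and total deficit $s$ has
$$\Gamma_x=\sum_{f\in S(x)}\frac{\Delta(s_f)\,k(s,s_f)}{k(s_f,s_f)\,\Delta(s)} .\tag{5}$$

If statement 3 fails, then $w'(\theta)<0$ at some interior point $\theta$ of $g^{-1}(J)$. Take the $2\times2$ instance with best mean $g(\theta)$ and both deficits equal to a small $\delta$. Since $p$ and $q$ are $C^1$,
$$\frac{k(2\delta,\delta)}{k(\delta,\delta)}=1+\delta\,(\ln pq)'(0)+o(\delta),\qquad\frac{2\Delta(\delta)}{\Delta(2\delta)}=1-\frac\delta2(\ln p)'(0)+o(\delta).$$
As $p(u)q(u)^2=w(\theta-u)$, the worst arm satisfies
$$\Gamma_x=1-\frac\delta2\,\frac{w'(\theta)}{w(\theta)}+o(\delta).\tag{6}$$
This exceeds $1$ for small $\delta$, so statement 2 fails by Theorem 3.

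**The assumption on $V$ is necessary.** Suppose that $(V^{1/3})''>0$ on some interval. Take $g=\varphi^{-1}$, so that $w=1$, and a $2\times2$ instance with means in that interval and both deficits equal to $a$. Now $\rho''<0$, so $F_t$ and $G$ are strictly concave. The inequalities in (3) and (4) are all reversed, the last one strictly. Hence $tE(t,a)$ is strictly increasing, and the worst arm has $\Gamma_x=2E(2a,a)/E(a,a)>1$. ∎

**Remark.** The proof that $\Gamma_x\le1$ used the link only to show that $t$ is submodular. Therefore, when $V^{1/3}$ is concave, $C_{\mathcal O}(\mu)=U(\mu)$ for every ordered instance such that $\varphi(\mu)$ is supermodular, the levels being sorted by quality. Changing one factor at a time is optimal whenever the factors are complements on the scale $\varphi$.

### 3.3 The price of the reduction

Let $\Pi_g(\mu_\star)$ be the supremum of $U(\mu)/C_g(\mu)$ over all numbers of factors and levels and all $\mu\in\mathcal M_g$ with best mean $\mu_\star$.

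**Theorem 8.**

*(a) If $\mathcal D$ is unbounded below, then $\Pi_g(\mu_\star)$ is the supremum of $\Gamma(\mu)$ over the same instances. Its value is unchanged if $C_g$ is replaced by $C_{\mathcal O}$.*

*(b) For Bernoulli rewards with the logistic response,*
$$\Pi_g(\mu_\star)=\psi(\mu_\star):=\sup_{0<z<\mu_\star}z(1-z)\,\frac{\operatorname{logit}\mu_\star-\operatorname{logit}z}{\mu_\star-z}.$$
*Every instance satisfies $U/C_g\le\min\{d,\psi(\mu_\star)\}$, and $\psi(\mu_\star)\sim\ln\frac1{1-\mu_\star}$ as $\mu_\star\to1$.*

By part (a), the largest gain over UTS can be approached without knowing the link. Part (b) relies on the following lemma, proved in Appendix C.

**Lemma 9.** *In the logistic model, for $0<a\le s$,*
$$\frac{\Delta(a)\,k(s,a)}{k(a,a)\,\Delta(s)}\le\min\Big\{1,\ \frac as\,\psi(\mu_\star)\Big\}.$$

**Proof of Theorem 8.** (a) Theorem 3 gives $U/C_{\mathcal O}\le U/C_g\le\Gamma$. Conversely, fix an instance and an arm $x\ne x^\star$, with deficits $s_f$, and let $k_f=\mathrm{kl}(\mu_x,\mu_{x^{+f}})$.

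For large $n$, build a new instance with the same best mean. For each $f\in S(x)$ it has $n_f=\lceil nk_f\rceil$ two-level factors of deficit $s_f$, which we call the copies of $f$. It belongs to $\mathcal M_g$ because $\mathcal D$ is unbounded below. Its unimodal constant is
$$\sum_fn_f\,c_{x^{(f)}}=(1+o(1))\,n\,\Gamma_x\Delta_x .$$

Let $M=\prod_fn_f$. We allocate weight to two kinds of arms.

- A *test* arm lowers exactly one copy of each $f$. Each of these $M$ arms gets weight $n/M$.
- A *control* arm is a test arm with one copy restored. Each of these $\sum_fM/n_f$ arms gets weight $n^{3/2}/M$.

The control arms have total weight $O(\sqrt n)$, so the cost is $(1+o(1))n\Delta_x$.

Let $\lambda\in\mathcal O$ have a different best arm. Under $\lambda$, some copy of some $f$ is then better at its lowered level, in every context. Pair each of the $M/n_f$ test arms that lower this copy with the control arm that restores it. These pairs are disjoint.

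In each pair, the true means $m<m'$ satisfy $\mathrm{kl}(m,m')=k_f$, while the means under $\lambda$ satisfy $l>l'$. Uniformly in $l>l'$,
$$\mathrm{kl}(m,l)+\sqrt n\,\mathrm{kl}(m',l')\ge k_f-o(1).$$
Indeed, the second term tends to infinity if $l'\le m'-n^{-1/8}$, and otherwise $l>m'-n^{-1/8}$. The information is thus at least $(n/n_f)(k_f-o(1))=1-o(1)$. By Lemma 4, the new instance has $U/C_{\mathcal O}\ge\Gamma_x-o(1)$.

(b) Summing Lemma 9 in (5) gives $\Gamma\le\min\{d,\psi\}$. In the logistic model $q=1$, and the substitution $z=g(\theta-s)$ shows that
$$\psi=\sup_{s>0}\frac{s\,p(s)}{\Delta(s)} .$$
For an arm with $\ell$ equal deficits $s/\ell$, the sum (5) tends to $sp(s)/\Delta(s)$ as $\ell\to\infty$. Hence $\Pi_g=\psi$ by (a).

For the asymptotics, let $\theta=\operatorname{logit}\mu_\star>0$. Since $|(\ln p)'|\le1$,
$$\frac{sp(s)}{\Delta(s)}\le \frac s{1-e^{-s}}\le1+s .$$
For $s>\theta$, the function $p$ decreases on $[\theta,s]$, so $sp(s)\le\theta p(\theta)+\int_\theta^sp\le(1+\theta)\Delta(s)$. Thus $\psi\le1+\theta$. On the other hand, $\psi\ge z(\theta-\operatorname{logit}z)$ for each fixed $z<\mu_\star$. Letting $\theta\to\infty$ and then $z\to1$ gives $\psi\sim\theta$. ∎

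## 4 Related Work

The closest results are those of Katariya et al. (2017a) and Trinh et al. (2020), which together give $C_{\exp}=U$ for Bernoulli matrices. Raising one level to the top, as we do in Theorem 3(a), is the change of measure used by Katariya et al. The rank-one analysis can exploit the behavior of $\mathrm{kl}$ under multiplication of both arguments (Katariya et al., 2017b, Lemma 1). No such scaling is available for a general link, and Lemma 7 takes its place.

Saber et al. (2021) attain the unimodal constant for exponential families without forced exploration. Réveillard and Combes (2025) show that local exploration can be suboptimal when there are several modes, whereas our models have only one. Zimmert and Seldin (2018) obtain logarithmic regret for factored bandits under an ordinal assumption close to $\mathcal O$, without sharp constants.

For general structured bandits, Graves and Lai (1997) express the optimal constant as the value of a semi-infinite program. Combes et al. (2017), Lattimore and Szepesvári (2017), Degenne et al. (2020) and Dong and Ma (2023) give algorithms that attain it under various assumptions. Lemma 4 follows this line, and we claim no novelty for it. These works leave the value of the program implicit. Work on generalized linear bandits mostly concerns regret rates, with known links (Filippi et al., 2010; Abeille et al., 2021) or unknown ones (Liu et al., 2026). We know of no earlier closed form for the optimal constant in logistic or probit factorial models, and of no characterization of the lossless links.

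The case against varying one factor at a time goes back to Fisher (1926). It concerns precision per observation, whereas our results concern evidence per unit of regret. The transformation $\varphi$ is also classical: it makes the third derivative of the log-likelihood vanish at its maximum (Anscombe, 1964). Its role in regret minimization appears to be new.

## 5 Examples

**Bernoulli rewards.** The table gives the largest interval $J$ on which the statements of Theorem 5 hold. We write $m=g(\theta)$, and $\Phi$ is the standard normal distribution function.

| Model | $g(\theta)$ | $w$ | Largest $J$ |
|---|---|---|---|
| Rank one | $e^\theta$ | $m/(1-m)^2$ | $(0,1)$ |
| Logistic | $1/(1+e^{-\theta})$ | $m(1-m)$ | $(0,1/2]$ |
| Probit | $\Phi(\theta)$ | $\Phi'^3/(\Phi(1-\Phi))^2$ | $(0,1/2]$ |
| Complementary log-log | $1-e^{-z}$, $z=e^\theta$ | $z^3/(4\sinh^2(z/2))$ | $(0,m_0]$, $m_0\approx0.924$ |
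| Linear | $\theta$ | $(m(1-m))^{-2}$ | $[1/2,1)$ |
| Rank-one failure rates | $1-e^{-\theta}$ | $(1-m)/m^2$ | none |

Only two rows need an argument. For the complementary log-log model, $(\ln w)'=3-z\coth(z/2)$. This decreases in $z$ and vanishes at $z\approx2.576$.

For the probit model, let $r=\Phi'/(1-\Phi)$. Then
$$(\ln w)'(\theta)=2\big[r(\theta)-r(-\theta)\big]-3\theta .$$
This function is odd, so it suffices to show that it is negative for $\theta>0$. For $\theta\ge\sqrt2$, the standard bound $r(\theta)<\theta+1/\theta\le3\theta/2$ is enough. For $\theta\le\sqrt2$, we use the convexity of $r$ (Sampford, 1953). With $r(0)\approx0.798$, $r(\sqrt2)\approx1.866$ and $r'(0)=2/\pi$, it gives
$$r(\theta)-r(-\theta)\le\theta\Big(\frac{r(\sqrt2)-r(0)}{\sqrt2}+r'(0)\Big)<1.4\,\theta .$$

In both the logistic and probit models, $w'>0$ where $m<1/2$ and $w'<0$ where $m>1/2$. Corollary 6 follows from Proposition 1, Theorems 3 and 5, and (6).

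**The logistic price.** Evaluating $\psi$ shows that UTS remains close to optimal well beyond the threshold.

| $\mu_\star$ | $\le0.5$ | $0.6$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| $\psi(\mu_\star)$ | $1$ | $1.02$ | $1.11$ | $1.44$ | $2.73$ |

**Seeking the smallest entry of a rank-one matrix.** This is the last row of the first table, and here the reduction loses at *every* instance. Consider an arm that lowers two factors. The four failure rates involved are $\pi$, $u\pi$, $v\pi$ and $uv\pi$, with $u,v>1$. Joint convexity of $\mathrm{kl}$ gives $\mathrm{kl}(uv\pi,v\pi)\ge v\,\mathrm{kl}(u\pi,\pi)$, and symmetrically in $u$ and $v$. Hence
$$\Gamma_x\ge\frac{(u-1)v+(v-1)u}{uv-1}=1+\frac{(u-1)(v-1)}{uv-1}>1 .$$

**Rank one with other rewards.** If $g=\exp$ and $V(m)=m^\kappa$, then $w=m^{3-2\kappa}$. The reduction is therefore lossless for Gaussian and Poisson rewards. For exponentially distributed rewards, $\mathrm{kl}$ is scale invariant, and (5) becomes
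$$\Gamma_x=\frac{\sum_f(1-e^{-s_f})}{1-e^{-s}} .$$
This exceeds $1$ whenever two factors are lowered, and it is unbounded as $d$ grows. The reduction loses at every instance, and $\Pi_g=\infty$.

## 6 Conclusion

The rank-one and unimodal constants agree because $\varphi\circ\exp$ is convex. The same convexity condition characterizes all lossless links, and it makes UTS optimal for logistic and probit models at the click rates usual in advertising.

Our results are asymptotic, and the algorithm of Lemma 4 is not designed to be computationally efficient. A simple sampling rule that attains the optimal constant when $\Gamma>1$ remains to be found.

## Appendix A. Standard Results

**Lemma 10** (Change of measure; see Graves and Lai, 1997, or Garivier et al., 2019). *Let $\mu$ and $\lambda$ be instances with different best arms. An algorithm that is uniformly efficient on $\{\mu,\lambda\}$ satisfies*
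$$\liminf_{T\to\infty}\frac1{\ln T}\sum_x\mathbb E_\mu[N_x(T)]\,\mathrm{kl}(\mu_x,\lambda_x)\ge1 .$$

**Lemma 11** (Chernoff's bound). *Let $\hat m$ be the average of $n$ independent rewards of mean $m$, and let $z\in I$. Then $e^{-n\,\mathrm{kl}(z,m)}$ bounds $\mathbb P(\hat m\ge z)$ if $z>m$, and $\mathbb P(\hat m\le z)$ if $z<m$. In particular, $\mathbb P(\hat m\in I,\ n\,\mathrm{kl}(\hat m,m)\ge u)\le2e^{-u}$.*

## Appendix B. Proof of Lemma 4

For an instance $\nu$, not necessarily in $\mathcal M$, let $H(\eta,\nu)$ be the infimum of $\sum_x\eta_x\mathrm{kl}(\nu_x,\lambda_x)$ over the $\lambda\in\mathcal M$ whose best arm differs from that of $\nu$. This function is nonnegative, nondecreasing and superadditive in $\eta$.

**The algorithm.** Exploration proceeds in stages $j=1,2,\dots$. Stage $j$ has an allocation $\eta^j$, with $\eta^1=0$. It brings the number of exploration samples of each arm to
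$$n^j_x=\Big\lceil\sqrt j+\sum_{i\le j}\eta^i_x\Big\rceil .$$
Let $\nu^j$ be the table of empirical means of these samples.

The allocation $\eta^{j+1}$ minimizes the cost under $\nu^j$, subject to $H(\eta^{j+1},\nu^j)\ge1$ and $\|\eta^{j+1}\|_1\le j^{1/10}$. It is zero if $\nu^j$ is not an instance or if no such allocation exists.

The algorithm begins with stage 1. At a round $t$ when $j$ stages are complete and none is in progress, it plays the best arm of $\nu^j$, provided that $\nu^j$ is an instance and
$$H(n^j,\nu^j)\ge L(t,j):=\ln t+\sqrt{\ln t}+\sqrt j .$$
Otherwise it starts stage $j+1$.

Fix $\mu\in\mathcal M$ and a feasible $\eta$. Constants below may depend on both.

**Regret outside the stages.** If a suboptimal arm is played at such a round, then $\mu$ is one of the tables in the infimum defining $H(n^j,\nu^j)$. Hence
$$\sum_xn^j_x\,\mathrm{kl}(\nu_x^j,\mu_x)\ge L(t,j).$$
For deterministic sample sizes the summands are independent, and Lemma 11 bounds the probability of this event by $O(L^{|\mathcal X|}e^{-L})$. The vector $n^j$ takes at most $(3j^2)^{|\mathcal X|}$ values. Since
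$$\sum_{t,j}j^{2|\mathcal X|}L(t,j)^{|\mathcal X|}e^{-L(t,j)}<\infty,$$
these rounds contribute bounded regret.

**A continuity estimate.** Let $\xi(z)$ be the natural parameter of the distribution with mean $z$. For $z,z',l\in I$,
$$\mathrm{kl}(z',l)=\mathrm{kl}(z',z)+\mathrm{kl}(z,l)+(z'-z)\big(\xi(z)-\xi(l)\big).$$
The function $\mathrm{kl}(z,l)$ is strictly convex in $\xi(l)$, with minimum zero at $l=z$. Thus $|\xi(z)-\xi(l)|\le C(1+\mathrm{kl}(z,l))$, uniformly in $l$ and in $z$ near an entry of $\mu$. If $\nu$ and $\nu'$ are within a small distance $\delta$ of $\mu$ in every entry, they have the same best arm, and
$$H(\zeta,\nu')\ge(1-C'\delta)H(\zeta,\nu)-C'\delta\|\zeta\|_1\qquad\text{for all }\zeta\ge0 .\tag{7}$$

**Regret within the stages.** Fix a large constant $j_0$. Let $j_1\ge j_0$ be the first index such that $\|\nu^j-\mu\|_\infty\le j^{-1/5}$ for all $j\ge j_1$. By Lemma 11 and a union bound over sample sizes at least $\sqrt j$, this inequality fails at stage $j$ with probability $O(j^{2/5}e^{-cj^{1/10}})$. Hence $j_1$ has finite moments of all orders.

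Let $j\ge j_1$. By (7), a multiple $(1+O(j^{-1/5}))\eta$ satisfies the constraints defining $\eta^{j+1}$. The minimality of $\eta^{j+1}$, its norm bound and (7) then give
$$\langle\eta^{j+1},\Delta\rangle\le\langle\eta,\Delta\rangle+O(j^{-1/10}),\qquad H(\eta^{j+1},\mu)\ge1-O(j^{-1/10}).$$
By superadditivity, $H(n^j,\mu)\ge j-j_1-O(j^{9/10})$. Since $\|n^j\|_1=O(j^{11/10})$, (7) gives the same bound for $H(n^j,\nu^j)$.

Stage $j+1$ starts by time $T$ only if $H(n^j,\nu^j)<L(T,j)$. For every $\varepsilon>0$, the number $j_T$ of stages started by time $T$ is therefore at most $(1+\varepsilon)(\ln T+j_1)+C_\varepsilon$. The gaps of the arms pulled in these stages sum to at most
$$O(j_1^{11/10})+j_T\langle\eta,\Delta\rangle+O(j_T^{9/10}).$$
Take expectations, divide by $\ln T$, and let $T\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C. Proof of Lemma 9

In the logistic model, $q=1$ and $p$ is log-concave. We have
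$$k(s,a)=\int_0^au\,p(s-a+u)\,du=\int_{s-a}^s\big(\Delta(s)-\Delta(v)\big)\,dv .$$

**The bound by $1$.** The ratio $k(s,a)/(\Delta(s)-\Delta(s-a))$ is the mean of the density proportional to $u\mapsto p(s-a+u)$ on $[0,a]$. By log-concavity, $p(s-a+u)/p(u)$ is nonincreasing in $u$. This mean is therefore at most its value at $s=a$. Hence $k(s,a)/\Delta(s)\le k(a,a)/\Delta(a)$.

**The bound by $\psi a/s$.** Let $P(s)=\Delta(s)/s$, so that $\psi=\sup_sp(s)/P(s)\ge1$ and $P'=(p-P)/s$. For fixed $a$, we must show that
$$Q(s):=\frac{P(a)\,k(s,a)}{k(a,a)\,P(s)}\le\psi\qquad(s\ge a).$$
The function $sp(s)-\Delta(s)$ vanishes at $0$, has derivative $sp'(s)$, and is eventually negative. Since $p$ is unimodal, there is $s_0\ge0$ such that $p\ge P$ on $(0,s_0]$ and $p\le P$ beyond $s_0$.

*Case $a\le s\le s_0$.* Here $P$ is nondecreasing on $(0,s]$, so
$$k(a,a)=\int_0^a\big(aP(a)-vP(v)\big)\,dv\ge\frac{a^2}2P(a).$$
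Also $p(u)\le\psi P(u)\le\psi P(s)$ for $u\le s$, so $k(s,a)\le\psi P(s)a^2/2$. These two bounds give $Q(s)\le\psi$.

*Case $s\ge\max\{a,s_0\}$.* At the left endpoint of this range, $Q\le\psi$, either by the first case or because $Q(a)=1$. It suffices to show that $Q$ is nonincreasing on the range.

The function $B(z)=z/(e^z-1)$ is convex and decreases from $B(0)=1$ to $0$ on $[0,\infty)$. Choose $c\ge0$ with $B(cs)=p(s)/P(s)$. Then the function
$$u\longmapsto p(s-u)-p(s)e^{cu}$$
has integral zero on $[0,s]$. It has the sign of $\ln p(s-u)-\ln p(s)-cu$, which is concave and vanishes at $0$. It is thus first nonnegative and then nonpositive, and its integral over $[0,a]$ is nonnegative. Writing $\bar p$ for the average of $p$ on $[s-a,s]$, this says that
$$\frac{p(s)}{\bar p}\le B(ca)\le1 .$$

Now $\partial_sk(s,a)=a(p(s)-\bar p)\le0$ and $k(s,a)\le a^2\bar p$. Since $1-B$ is concave and vanishes at $0$,
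$$\frac{\partial_sk(s,a)}{k(s,a)}\le-\frac{1-p(s)/\bar p}a\le-\frac{1-B(ca)}a\le-\frac{1-B(cs)}s=\frac{P'(s)}{P(s)} .$$
Therefore $Q'(s)\le0$. ∎
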